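# Universal Scaling Matrices for Distributed Gradient Play – Exact Stabilizability and Equilibrium Tracking under Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled gradient power control is known to track the Nash equilibrium (NE) of a fading multicarrier interference game when the interference is weak. This paper studies what the scaling matrices can accomplish without that assumption. We consider regular equilibria, of this game or of a general smooth concave game, at which every user has at least four degrees of freedom (five active subcarriers). Such an equilibrium can be made locally exponentially stable by unilateral payoff-increasing steps if and only if no strongly connected component of the users sits, to second order, at a saddle of a weighted potential. Moreover, *one fixed schedule, independent of the game*, makes all these equilibria locally attracting, and globally attracting in unconstrained quadratic games. For power control with generic gains on at least seven subcarriers, small payoff-increasing steps also lead from almost every profile arbitrarily close to any other. Together these results give a randomized distributed algorithm with tracking error $\mathcal O(1/\overline N)$ over a finite-state Markov channel with average sojourn time $\overline N$. No upper bound on the cross gains is needed, but in each state the gains must be generic and all equilibria must be of the stabilizable kind above. We do not bound the lengths of the schedules or the constants.

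## I. Introduction

Distributed power control in an interference network is commonly modeled as a game in which each link maximizes its own rate. Iterative water-filling and gradient projection converge when the interference is weak, or suitably symmetric [2]–[4]. Otherwise they can fail, even with three users [5].

Cheng and Lau [1] studied this game over a finite-state Markov channel (FSMC). In their algorithm every transmitter multiplies its gradient by a positive definite *scaling matrix*, which may change from slot to slot. Under diagonal dominance they obtained tracking errors of order $1/\overline N$. They then treated the choice of matrices as a control problem, reduced it to minimizing a one-step contraction modulus, and arrived at the local Newton scaling. That modulus gives no information once it exceeds one, so three questions remain.

- Which equilibria can be made attracting by *some* choice of scaling matrices?
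- Must the choice depend on the game, and hence on global channel knowledge?
- Does the $\mathcal O(1/\overline N)$ law survive under strong interference?

Partial answers exist in other settings. Constant positive diagonal gains stabilize a matrix whose leading principal minors are positive [6], but never one with negative determinant. Time-varying gains of arbitrary sign are more powerful [7], [8], although users may then move against their own payoffs. Stationary uncoupled dynamics cannot guarantee convergence to an NE [9]. Auxiliary states can stabilize a given mixed equilibrium, but no single design of that kind works for all games [10]. Random search reaches approximate equilibria [11], and random better replies converge in special classes of games [12]. Potentials restrict the possible improvement paths [13], [14]. We know of no earlier exact criterion for stabilization by payoff-increasing steps, and of no game-independent rule that attains it.

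This paper supplies both (Theorems 2 and 3), for regular equilibria with at least four degrees of freedom per user. A very anisotropic scaling matrix lets a user move almost along its own indifference surface. Such moves by different users do not commute, and their commutators carry the error into directions where one user can dissipate it. Theorem 4 is a global counterpart for power control with generic gains. Theorem 5 deduces the tracking law when, in addition, all equilibria meet the criterion.

Several tools are borrowed. Stabilization by oscillation goes back to vibrational control [15]. The cone in Appendix B is the Lie saturate of [16], and the use of brackets and polynomial approximation to control a continuum of systems comes from ensemble control [17]. Step 3 of that appendix is close to known classifications of irreducible Lie algebras containing an element of rank two [18, Ch. 1]. Theorem 4 is a noncooperative analogue of the voting theorems in [19], [20].

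Section II describes the model. Section III treats local convergence, and Section IV treats global behavior and tracking. Section V gives examples and limitations, and Section VI concludes. Proofs are in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\mathbf 1$ is the all-ones vector. A matrix acting on one user's coordinates is extended by zero to the others.

## II. System Model

### A. Multicarrier Interference Game

There are $K\ge2$ users and $N_F$ subcarriers. After division by the direct gains, a channel state consists of cross gains $\alpha_{kj}^s\ge0$ and noise levels $\nu_k^s>0$. User $k$ chooses $p_k$ in the simplex of nonnegative vectors summing to its power budget. Its interference, received power and rate are

$$I_k^s=\nu_k^s+\sum_{j\ne k}\alpha_{kj}^sp_j^s,\qquad \rho_k^s=I_k^s+p_k^s,\qquad C_k=\sum_s\log\frac{\rho_k^s}{I_k^s}.$$

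The best response is the water-filling vector $W_k^s=(\mu_k-I_k^s)^+$, a Lipschitz function of the profile $p$. Put $r_k=W_k-p_k$. A profile is an NE when all $r_k$ vanish.

Let $S_k$ be the support of $W_k$, and let $d_k=|S_k|-1$. Let $O_k$ be a matrix, depending only on $S_k$, whose $d_k$ orthonormal columns span the zero-sum vectors supported on $S_k$. User $k$ can compute all these quantities from its own measurements.

The local results also cover *smooth games*. Here $p_k$ ranges over an open convex subset of $\mathbb R^{d_k}$, the payoffs $C_k$ are three times continuously differentiable, and $H_k=-\partial^2_{kk}C_k$ is positive definite.

### B. Markov Channel and Tracking Errors

The channel $h(n)$ is a stationary Markov chain on a finite set $\mathcal H$, independent of the users' randomization. It changes state in a given slot with probability $1/\overline N$. Let $D(n)$ be the distance from $p(n)$ to the set of NEs of $h(n)$. The expected absolute error and the mean square error are

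$$\mathrm{EAE}=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb E D(n),\qquad \mathrm{MSE}=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb E D(n)^2.$$

### C. Regular Equilibria and Potential Saddles

The *interaction matrix* $A$ of an NE $p^*$ has diagonal blocks $A_{kk}=I_{d_k}$. Its other blocks, evaluated at $p^*$, are

$$A_{kj}=O_k^T\operatorname{diag}(\alpha_{kj})O_j\qquad\text{or}\qquad A_{kj}=-H_k^{-1/2}\,\partial^2_{kj}C_k\,H_j^{-1/2},$$

for power control and for smooth games respectively.

**Definition 1 (Regular NE).** An NE is *regular* if $A$ is nonsingular and, for power control, $I_k^s>\mu_k$ whenever $s\notin S_k$.

User $j$ *influences* user $k$ if $A_{kj}\neq0$. The *components* of $A$ are the principal submatrices belonging to the strongly connected components of this directed graph.

**Definition 2 (Potential Saddle and Good NE).** A component $A_c$ is a *potential saddle* if there are weights $\gamma_k>0$ such that $\operatorname{diag}(\gamma_kI)A_c$ is symmetric but not positive definite. An NE is *good* if it is regular, all $d_k\ge4$, and no component is a potential saddle.

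*Remark 1.* Symmetry is a strong requirement. Suppose two users share at least three active subcarriers $s,s',s''$. Testing $\gamma_kA_{kj}=\gamma_jA_{jk}^T$ on the power changes $e_s-e_{s'}$ and $e_s-e_{s''}$ gives $\gamma_k\alpha_{kj}^s=\gamma_j\alpha_{jk}^s$ on every shared subcarrier. For generic gains their component is therefore not a potential saddle, however strong the interference.

## III. Scaling Schedules and Local Convergence Analysis

### A. Scheduled Scaled Gradient Algorithm

Fix a step bound $\tau\in(0,1)$, as small as desired. An *instruction* is a triple $(k,d,B)$, where $B$ is a $d\times d$ matrix with

$$\|I-B\|<1,\qquad \|B\|\le\tau. \tag{1}$$

A *word* is a finite sequence of instructions, and a *schedule* is an infinite one.

> **Algorithm 1.** Let $(k,d,B)$ be the instruction of the current slot. If user $k$ exists and $d_k=d$, it adds to $p_k$ the step
> $$\Delta=O_kBO_k^Tr_k+\tau(I-O_kO_k^T)r_k\quad\text{(power control)},$$
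> $$\Delta=H_k^{-1/2}BH_k^{-1/2}\nabla_kC_k\quad\text{(smooth game)}.$$
> All quantities are evaluated at the current profile. The other users stay put.

*Remark 2.* Every feasible step $\Delta$ that raises $C_k$ is a scaled gradient step in the sense of [1]. Let $f=\nabla_kC_k$; for power control any multiple of $\mathbf 1$ may be subtracted from it. Concavity gives $\Delta^Tf>0$. Hence

$$D_k^{-1}=\frac{\Delta\Delta^T}{\Delta^Tf}+I-\frac{ff^T}{f^Tf}$$

is symmetric, positive definite and locally computable, and $\Delta=D_k^{-1}f$.

### B. Switched System Model

Near a regular NE we use error coordinates $e=(z,y)$. For power control,

$$z_k=O_k^T(p_k-p_k^*),\qquad y_k=(I-O_kO_k^T)(p_k-p_k^*).$$

For a smooth game, $z_k=H_k(p^*)^{1/2}(p_k-p_k^*)$ and $y$ is absent.

**Lemma 1 (Local Dynamics).** Each regular NE has a constant $\kappa$ such that the following hold for every instruction $(k,d_k,B)$.

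1. If $|e|\le1/\kappa$, the step is feasible and the new error is within $\kappa|e|^2$ of $Le$. Here $\|L\|\le\kappa$ and $L$ is block triangular. Its $z$-block is $I-BA$. Its $y$-block multiplies $y_k$ by $1-\tau$ and fixes the other $y_j$.
2. If $|e|\le(1-\|I_{d_k}-B\|)/\kappa$, the step is zero or strictly raises $C_k$.

*Proof:* See Appendix A.

Call a block matrix *good* if it is nonsingular and strongly connected, has identity diagonal blocks of size at least four, and is not a potential saddle. Its blocks are labeled by their *types* $(k,d_k)$. A *compact family* is a finite union of compact sets of good matrices, each set having a fixed list of types.

For a word $w$, let $M_w(A)$ be the ordered product of the factors $I-BA$. An instruction whose type does not occur in $A$ contributes the identity.

**Theorem 1 (Simultaneous Contraction).** For every compact family $\mathcal A$ there is a word $w$ with $\|M_w(A)\|\le\frac12$ for all $A\in\mathcal A$.

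*Proof:* See Appendix B.

### C. Exact Criterion and Universal Schedule

**Theorem 2 (Stabilizability Criterion).** For a regular NE with all $d_k\ge4$, the following are equivalent.

(a) No component of $A$ is a potential saddle.

(b) Some periodic schedule makes the NE locally exponentially stable under Algorithm 1.

(c) There are $C$ and $\theta<1$ such that, from every nearby profile, some sequence of unilateral moves satisfies $|e(n)|\le C\theta^n|e(0)|$ and never lowers the mover's payoff.

*Proof:* See Appendix C.

**Theorem 3 (Universal Schedule).** There is a schedule, depending only on $\tau$, with the following property. Take any power control game or smooth game, with any number of users, and any good NE. If Algorithm 1 starts close enough to it, then

$$e(n)\to0,\qquad \sup_n|e(n)|\le C|e(0)|,$$

and every nonzero step strictly raises the mover's payoff. The neighborhood and $C$ depend on the game and the NE. In an unconstrained quadratic game the conclusions hold from every starting point.

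*Proof:* See Appendix D.

*Remark 3.* Condition (c) allows a planner who knows the whole game and chooses moves of any size. In the range $d_k\ge4$, every regular NE that this planner can stabilize exponentially is also attracting under one fixed rule. The rule uses only the user's index, a common clock and local measurements. It is not stationary, so there is no conflict with [9].

## IV. Global Behavior and Tracking Errors

This section concerns the power control game.

**Assumption 1 (Generic Gains).** All cross gains are positive. For each pair $k\ne j$, we have $\alpha_{kj}^s\alpha_{jk}^s\ne1$ on at least seven subcarriers.

This holds for almost every channel when $N_F\ge7$.

### A. Reachable Region

An *ascent move* changes one user's power vector by less than $\tau|r_k|$, ends in the relative interior of that user's simplex, and strictly raises its rate.

**Theorem 4 (Reachable Region).** Fix a channel satisfying Assumption 1.

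(a) From a profile with all $r_k\ne0$, ascent moves lead arbitrarily close to every profile.

(b) From every profile, ascent moves lead arbitrarily close to some NE.

*Proof:* See Appendix E.

*Remark 4.* By part (a) and Remark 2, suitable scaling matrices make the trajectory dense in the strategy space, however weak the interference. A limit region near the equilibria, as in [1], thus depends on restricting the scalings. Some condition on the gains is needed, because a multiple access channel has a potential that every ascent move increases.

### B. Tracking without Weak Interference

> **Algorithm 2.** Fix a word $w$, repeated periodically, and $\pi\in(0,\frac12)$. In each slot every user independently proposes:
>
> - with probability $1-2\pi$, its step under Algorithm 1;
> - with probability $\pi$, no step;
> - with probability $\pi$, a step uniform on $\{\Delta:\mathbf 1^T\Delta=0,\ |\Delta|\le\tau|r_k|\}$.
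>
> The user takes the step if it is feasible and strictly raises its rate against the interference just measured.

The users need neither identify the channel state nor detect its changes.

**Theorem 5 (Order of Growth of the Tracking Errors).** There are words $w_1,w_2,\dots$, depending only on $\tau$, with the following property. Suppose every state in $\mathcal H$ satisfies Assumption 1 and has only good NEs. Run Algorithm 2 with $w=w_i$, for any sufficiently large $i$ and then any sufficiently small $\pi$. From every initial profile,

$$\mathrm{EAE}\le C/\overline N,\qquad \mathrm{MSE}\le C/\overline N.$$

The constant $C$ and the thresholds on $i$ and $\pi$ do not depend on the transition matrix. If the channel is constant, $p(n)$ converges almost surely to an NE.

*Proof:* See Appendix F.

## V. Examples and Discussions

In both examples the noise and gains are the same on all subcarriers, user indices are cyclic, and the only nonzero cross gains are $\alpha_{k,k+1}=a$. Uniform power allocation is then an NE, with $(Az)_k=z_k+az_{k+1}$. It is good when $a>1$ and $N_F\ge5$, since one-way influence rules out symmetry.

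### A. A Unique NE that Water-Filling Misses

Take $K=3$, $a=3$ and $N_F\ge7$; compare the cyclic example in [5]. At an NE, $p_1^s>p_1^t$ would imply $p_2^s<p_2^t$, then $p_3^s>p_3^t$, and then $p_1^s<p_1^t$. The same holds for each user, so the NE is unique. The eigenvalues $1+3e^{\pm2\pi\mathrm i/3}$ of $A$ have negative real part. Simultaneous water-filling is therefore unstable for every common damping factor.

For nearby channels, all NEs are close to this one and solve the same nonsingular linear system. Uniqueness, goodness and the instability thus persist. Theorem 5 applies to every finite set of such channels with positive gains.

### B. Scalar Step Sizes Are Not Enough

Take $K=4$ and $a>1$, and allow only $B=bI$ with $0<b<1$. Start from $z_k=(-1)^k\zeta_kv$, with equal $\zeta_k>0$ and a unit vector $v$. An update replaces $\zeta_k$ by $(1-b)\zeta_k+ba\zeta_{k+1}$. The inequalities $\zeta_k\le a\zeta_{k+1}$ persist, so no $\zeta_k$ decreases while the profile stays near the NE. No scalar schedule stabilizes it. The same computation shows that (a)$\Rightarrow$(b) in Theorem 2 fails for one-dimensional users.

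### C. Limitations

The words are obtained by approximation and may be very long. No claim of computational efficiency is made, and measurements are assumed exact. The cases $d_k=2,3$ are not settled here. The hypothesis that all NEs are good is a real restriction. For instance, a component of two users sharing exactly one active subcarrier is a potential saddle when both cross gains on it are large.

## VI. Conclusions

At regular equilibria with at least four degrees of freedom per user, potential saddles are the only obstruction to exponential stabilization by payoff-increasing steps. All other such equilibria are locally attracting under a single game-independent schedule. For generic channels whose equilibria are all of this kind, a randomized version tracks with error $\mathcal O(1/\overline N)$, without diagonal dominance or uniqueness. Bounding the length of the words in terms of conditioning remains open.

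## Appendix A: Proof of Lemma 1

In a smooth game put $r=H_k^{-1/2}\nabla_kC_k=-(Az)_k+O(|z|^2)$. This gives part 1. By Taylor's formula, the step changes $C_k$ by

$$\tfrac12\left(|r|^2-|(I-B)r|^2\right)+O(|r|^3),$$

which gives part 2.

In the power control game, regularity makes the supports $S_k$ constant near $p^*$. There

$$W_k-p_k^*=-O_kO_k^T\sum_{j\ne k}\operatorname{diag}(\alpha_{kj})(p_j-p_j^*).$$

Hence $O_k^Tr_k=-(Az+Gy)_k$ for a constant matrix $G$, and $(I-O_kO_k^T)r_k=-y_k$. The update is exactly linear, of the stated form. It preserves total power, keeps the powers on $S_k$ positive, and multiplies the others by $1-\tau$. This proves part 1.

Put $m=\sum_{s\notin S_k}p_k^s$, so that $|y_k|\le2m$. The regret $R_k=C_k(W_k,p_{-k})-C_k(p)$ equals

$$
\begin{aligned}
R_k&=-\sum_{s\in S_k}\log\left(1-\frac{r_k^s}{\mu_k}\right)-\sum_{s\notin S_k}\log\left(1+\frac{p_k^s}{I_k^s}\right)\\
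&=\sum_{s\notin S_k}\left(\frac1{\mu_k}-\frac1{I_k^s}\right)p_k^s+\frac{|O_k^Tr_k|^2}{2\mu_k^2}+O(m^2+|r_k|^3).
\end{aligned}\tag{2}
$$

The coefficients in the last sum are bounded below by a positive constant. The step multiplies that sum by $1-\tau$, and multiplies $O_k^Tr_k$ by $I-B$. Since $|r_k|=O(|e|)$, it lowers $R_k$ by at least

$$c\tau m+c(1-\|I-B\|)|O_k^Tr_k|^2-C|e|\left(m+|O_k^Tr_k|^2\right).$$

Part 2 follows for large $\kappa$. ∎

## Appendix B: Proof of Theorem 1

A *field* assigns continuously to each $A\in\mathcal A$ a matrix of the same size. Fields form a Banach algebra under the supremum norm.

Let $V_k$ be the coordinate space of a type $k$, let $E_k$ be the coordinate projection onto it, and put $P_k=E_kA$. Since $A_{kk}=I$, $P_k$ is a projection onto $V_k$. It is zero where the type is absent.

**Step 1: The attainable cone.** Let $\mathcal G$ be the closure of the set of fields $M_w$. It is a semigroup. Put

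$$\mathcal C=\{Y: e^{-tY}\in\mathcal G\text{ for all }t\ge0\}.$$

By the formula $e^{X+Y}=\lim(e^{X/n}e^{Y/n})^n$, this is a closed convex cone. By the formula $e^{[X,Y]}=\lim(e^{X/n}e^{Y/n}e^{-X/n}e^{-Y/n})^{n^2}$, the set $\mathcal C\cap(-\mathcal C)$ is a closed Lie algebra.

For a skew matrix $\Omega$ on $V_k$,

$$e^{-tP_k}=I-(1-e^{-t})E_kA,\qquad e^{t\Omega A}=I-(I-e^{t\Omega})A.$$

For small $t\ge0$ these are limits of single factors satisfying (1). So $\mathcal C$ contains each $P_k$, and it contains the closed Lie algebra $\mathfrak L$ generated by all fields $\Omega A$. Also,

$$e^X\mathcal Ce^{-X}\subset\mathcal C\qquad(X\in\mathfrak L).\tag{3}$$

It suffices to find $Y\in\mathcal C$ that is *positive stable* at every $A$, meaning that all its eigenvalues have positive real part. Then $\|e^{-tY}\|\le\frac14$ for large $t$ by compactness, and some $M_w$ is within $\frac14$ of $e^{-tY}$.

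**Step 2: Couplings to one user.** Fix a type, with space $V$ of dimension $d$ and projection $P$. Let $\mathcal A'$ be the set of matrices containing this type. On $\mathcal A'$ put $\Pi=I-P$, $\mathcal N=\ker P$, and $v^*=v^TA$ for $v\in V$. Then $v^*v'=v^Tv'$ and $v^*\Pi=0$.

Consider pairs $u=(\xi,\eta)$, continuous on $\mathcal A'$, where $\xi$ is a column with $P\xi=0$ and $\eta$ is a row with $\eta P=0$. We identify such rows with $\mathcal N^*$. Define

$$T_v(u)=\xi v^*-v\eta,\qquad Ju=(\xi,-\eta),$$
$$b(u,u')=\eta\xi'+\eta'\xi,\qquad \omega(u,u')=\eta\xi'-\eta'\xi .$$

Extend $T_v(u)$ by zero off $\mathcal A'$. Let $U$ be the closed linear space of pairs with $T_v(u)\in\mathfrak L$ for all $v\in V$.

We first show that

$$u_X(v'):=(\Pi Xv',\,-v'^*X\Pi)\in U\qquad(X\in\mathfrak L,\ v'\in V).\tag{4}$$

For $R\in SO(V)$, let $\hat R=RP+\Pi$ on $\mathcal A'$ and $\hat R=I$ elsewhere. This is the exponential of an element of $\mathfrak L$, so conjugation by it preserves $\mathfrak L$. It sends $T_v(u)$ to $T_{Rv}(u)$. For an orthonormal basis $(v_a)$ of $V$,

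$$X=PXP+\Pi X\Pi+\sum_aT_{v_a}(u_X(v_a)).$$

Under Haar measure, $\int R_{ab}R_{a'b'}\,dR=\delta_{aa'}\delta_{bb'}/d$. The first and third moments vanish. To see this, change the signs of a row that occurs an odd number of times and of a row that does not occur, which exists because $d\ge4$. Therefore

$$d\int (v^TRv')\,\hat RX\hat R^{-1}\,dR=T_v(u_X(v')),$$

which proves (4).

Next, for orthonormal $v,v'$ and $u,u'\in U$,

$$[T_v(u),T_{v'}(u')]=(\eta'\xi)\,v'v^*-(\eta\xi')\,vv'^*.$$

Exchange $v$ and $v'$, then subtract and add. This puts $b(u,u')(v'v^*-vv'^*)$ and $\omega(u,u')(v'v^*+vv'^*)$ in $\mathfrak L$. Moreover,

$$[v'v^*-vv'^*,T_v(u'')]=T_{v'}(u''),\qquad [T_v(u''),v'v^*+vv'^*]=T_{v'}(Ju'').$$

Hence

$$b(u,u')\,u''\in U,\qquad \omega(u,u')\,Ju''\in U\qquad(u,u',u''\in U).\tag{5}$$

Let $\mathcal Z$ be the closed algebra of real functions on $\mathcal A'$ generated by $1$ and the functions $b(u,u')$. By (5), $\mathcal ZU\subset U$. By the Weierstrass theorem, continuous functions of elements of $\mathcal Z$ lie in $\mathcal Z$.

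**Step 3: A dichotomy at each matrix.** Fix $A\in\mathcal A'$. Let $\mathfrak l$ and $U(A)$ be the sets of values of $\mathfrak L$ and $U$ at $A$.

The algebra $\mathfrak l$ acts irreducibly. Indeed, let an invariant subspace contain $x\ne0$. Some $(Ax)_k$ is nonzero, and applying the matrices $\Omega A$ repeatedly shows that the subspace contains $V_k$. For the same reason it contains $V_j$ whenever $k$ influences $j$. Strong connectivity gives the whole space.

Let $\mathcal N_1$ be the set of first entries of $U(A)$. By (4), $\mathfrak lV\subset V+\mathcal N_1$. For $u\in U(A)$, $X\in\mathfrak l$ and a unit vector $v\in V$,

$$X\xi=[X,T_v(u)]v+T_v(u)Xv\in V+\mathcal N_1.$$

So $V+\mathcal N_1$ is invariant, and $\mathcal N_1=\mathcal N$. The same argument on rows shows that the second entries fill $\mathcal N^*$.

*Case I: $\omega\neq0$ on $U(A)$, or $\mathcal N=0$.* By (5), $U(A)$ is invariant under $J$. Hence $U(A)=\mathcal N\oplus\mathcal N^*$.

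*Case II: $\omega=0$ on $U(A)$, and $\mathcal N\ne0$.* Then $U(A)$ is the graph of a nondegenerate symmetric form on $\mathcal N$. Let $Q$ be its orthogonal sum with the Euclidean form on $V$. Thus $\eta=Q(\xi,\cdot)$ and $v^*=Q(v,\cdot)$. The matrices $T_v(u)$ generate $\mathfrak{so}(Q)$.

In fact $\mathfrak l=\mathfrak{so}(Q)$. All elements of $\mathfrak l$ are traceless, and the traceless $Q$-self-adjoint matrices form an irreducible $\mathfrak{so}(Q)$-module. A larger $\mathfrak l$ would therefore contain all traceless matrices, and (4) would put us in Case I.

Since each $\Omega A$ is $Q$-skew, $V_k$ is $Q$-orthogonal to $\ker P_k$, and $Q=\gamma_kI$ on $V_k$ for some $\gamma_k$. So $Q=\operatorname{diag}(\gamma_kI)A$, with all $\gamma_k\ne0$. As $A$ is not a potential saddle,

$$Q\text{ is positive definite, or some }\gamma_j<0.\tag{6}$$

In both cases $b$ is nondegenerate on $U(A)$.

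**Step 4: Two ways to damp $\mathcal N$.** Let $\mathcal R$ be the uniform closure on $\mathcal A'$ of

$$\{\Pi Y\Pi:\ Y\in\mathcal C,\ Y=0\text{ off }\mathcal A'\}.$$

It is a convex cone. Fix a unit vector $v\in V$. Let $u\in U$, $T=T_v(u)$ and $0\le\phi\in\mathcal Z$.

As $t\to0$, we have $t^{-2}\Pi e^{tT}Pe^{-tT}\Pi\to\xi\eta$ uniformly. Using (3), and replacing $u$ by $\sqrt\phi\,u$, we get

$$\phi\,\xi\eta\in\mathcal R.\tag{7}$$

Now suppose that $\eta\xi=-1$ wherever $\phi>0$. At those points $T=E_+-E_-$, where

$$E_\pm=\tfrac12(v\pm\xi)(v^*\mp\eta)$$

are projections with $E_+E_-=E_-E_+=0$. Take $Y\in\mathcal C$ and $t=\frac12\log(1+M\phi)\in\mathcal Z$. As $M\to\infty$, the fields $M^{-1}e^{tT}Ye^{-tT}\in\mathcal C$ converge uniformly to $\phi E_+YE_-$ on $\mathcal A'$, and to zero elsewhere. Multiplying by $\Pi$ on both sides gives

$$\phi\,\chi\,\xi\eta\in\mathcal R,\qquad\text{where }\chi=(v^*-\eta)Y(v-\xi).\tag{8}$$

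**Step 5: $\Pi$ belongs to $\mathcal R$.** Fix $A_0\in\mathcal A'$. Let $[A_0]$ be the set of matrices at which every function in $\mathcal Z$ has the same value as at $A_0$. Nondegeneracy of $b$ gives

$$u(A_0)=0\iff u(A)=0\qquad(u\in U,\ A\in[A_0]).\tag{9}$$

Choose $u_i\in U$ and signs $\sigma_i$ such that $F=\sum_i\sigma_i\xi_i\eta_i$ equals $\Pi$ at $A_0$. In Case I, use dual bases and all signs $+1$. In Case II, use a $Q$-orthogonal basis of $\mathcal N$ with $\eta_i\xi_i=\sigma_i$.

When $\sigma_i=-1$, divide $u_i$ by $\sqrt{\max(-\eta_i\xi_i,\frac12)}$. This keeps $u_i$ in $U$, does not change it at $A_0$, and makes $\eta_i\xi_i=-1$ on a neighborhood of $[A_0]$.

For every $u\in U$, (5) gives

$$(F\xi,\eta F)=\tfrac12\sum_i\sigma_i\big[b(u_i,u)u_i+\omega(u_i,u)Ju_i\big]\in U.$$

This pair agrees with $u$ at $A_0$, hence on $[A_0]$ by (9). The columns $\xi$ fill $\mathcal N$, so $F=\Pi$ on $[A_0]$.

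The positive terms of $F$ are covered by (7); for them put $\chi_i=1$. If a negative term occurs, (6) gives $j$ with $\gamma_j<0$ at $A_0$. By irreducibility, some product $g$ of exponentials of elements of $\mathfrak L$ has $P_jg^{-1}(v-\xi_i)\ne0$ at $A_0$. For $Y=gP_jg^{-1}\in\mathcal C$, the function in (8) satisfies

$$\chi_i(A_0)=\gamma_j\,|P_jg^{-1}(v-\xi_i)|^2<0.$$

Rescale $Y$ so that $\chi_i(A_0)=-1$.

We claim that $\chi_i(A)=-1$ for all $A\in[A_0]$. The pairs $\omega(u,u')Ju''$ vanish at $A_0$, hence at $A$, so $A$ is also in Case II. Define an isometry $\Theta$ between the two forms $Q$ by fixing $V$ and sending $\xi(A_0)$ to $\xi(A)$ for each $u\in U$. It conjugates every $T_{v'}(u)(A_0)$ to $T_{v'}(u)(A)$.

The set $\{X(A):X\in\mathfrak L,\ X(A_0)=0\}$ is an ideal of $\mathfrak{so}(Q(A))$. By (4) and (9), its elements preserve $V$, so it is proper. The algebra is simple, since the underlying space has dimension at least eight. The ideal is therefore zero.

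Because the $T_{v'}(u)(A_0)$ generate $\mathfrak{so}(Q(A_0))$, it follows that $X(A)=\Theta X(A_0)\Theta^{-1}$ for all $X\in\mathfrak L$. The same relation holds for $g$. It also holds for $P_j$, since $\sum(\Omega A)^2=-(d_j-1)P_j$ when $\Omega$ runs over the standard basis of skew matrices on $V_j$. This proves the claim.

Thus $F_{A_0}=\sum_i\chi_i\xi_i\eta_i$ equals $\Pi$ on $[A_0]$. Given $\epsilon>0$, choose an open set $\mathcal O\supset[A_0]$ on which $\|F_{A_0}-\Pi\|<\epsilon$ and on which $\eta_i\xi_i=-1$ for the negative terms. By (7) and (8), $\phi F_{A_0}\in\mathcal R$ for every nonnegative $\phi\in\mathcal Z$ vanishing off $\mathcal O$.

There is such a $\phi$ with $\phi(A_0)=1$. Indeed, each point outside $\mathcal O$ is separated from $A_0$ by $\mathcal Z$. By compactness, some finite sum $s$ of squares from $\mathcal Z$ vanishes at $A_0$ and exceeds $1$ off $\mathcal O$. Take $\phi=(1-s)^+$.

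Finitely many of the sets $\{\phi>0\}$ cover $\mathcal A'$. Dividing the corresponding functions by their sum gives a partition of unity in $\mathcal Z$. The resulting combination of the $F_{A_0}$ lies in $\mathcal R$ and is within $\epsilon$ of $\Pi$. Hence $\Pi\in\mathcal R$.

**Step 6: Conclusion.** Let $Y_0\in\mathcal C$ be arbitrary. By Step 5, some $Y\in\mathcal C$ vanishes off $\mathcal A'$ and has $\|\Pi Y\Pi-\Pi\|<\frac14$. Consider

$$Y_1=Y_0+MY+sP\in\mathcal C.$$

On $\mathcal A'$ use the inner product with squared norm $|Px|^2+|\Pi x|^2$. For large $M$, the $\mathcal N$-block of $Y_1$ has uniformly positive definite symmetric part. For large $s$, so does all of $Y_1$, by a Schur complement. Thus $Y_1$ is positive stable on $\mathcal A'$ and equals $Y_0$ elsewhere.

Start from $Y_0=0$ and apply this to each of the finitely many types in turn. At a given $A$, the field is positive stable after the last type occurring in $A$ has been treated, and it is not changed afterwards. Step 1 completes the proof. ∎

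## Appendix C: Proof of Theorem 2

*(a)$\Rightarrow$(b).* Order the users so that $A$ is block triangular, with its components on the diagonal. These are good matrices, and Theorem 1 gives a word $w$ contracting all of them. The matrix $M_w(A)$ has the same triangular form, so its spectral radius is at most $\frac12$.

Every user is addressed by $w$, since otherwise $M_w(A)$ would have eigenvalue $1$. By Lemma 1, the linearization of one pass through $w$ has spectral radius at most $\max(\frac12,1-\tau)<1$. This gives (b).

*(b)$\Rightarrow$(c).* A periodic schedule has finitely many distinct instructions, so part 2 of Lemma 1 applies to all of them near the NE.

*(c)$\Rightarrow$(a).* Suppose that $Q=\operatorname{diag}(\gamma_kI)A_c$ is symmetric, with positive weights, and is not positive definite. It is nonsingular, so some $z^0$ supported on $c$ has $Q(z^0,z^0)<0$.

By Taylor's formula or (2), a positive constant multiple of the regret of user $k$ equals

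$$\tfrac12|(Az)_k|^2+\ell_k(y_k)+o(|z|^2+|y|).\tag{10}$$

Here $\ell_k$ is linear and is at least a positive multiple of $|y_k|$ on feasible profiles. It is absent in a smooth game. A move allowed in (c) does not increase the mover's regret.

Fix $T$, and follow the sequence in (c) from $(z,y)=(\epsilon z^0,0)$ for $T$ moves. Then $z(n)=O(\epsilon)$, and (10) gives $y(n)=O(\epsilon^2)$ by induction. Let $\epsilon\to0$ along a subsequence on which the order of movers is fixed and $z(n)/\epsilon$ and $y(n)/\epsilon^2$ converge, to $\bar z(n)$ and $\bar y(n)$. In the limit, a move of user $k$ does not increase

$$\tfrac12|(A\bar z)_k|^2+\ell_k(\bar y_k).$$

Consider the users outside $c$ that influence $c$, directly or indirectly. They are influenced only by one another, and their coordinates start at zero. By induction these coordinates stay zero.

A move by $k\in c$ therefore changes $Q(\bar z_c,\bar z_c)$ by $\gamma_k$ times the change in $|(A\bar z)_k|^2$. Hence

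$$\tfrac12Q(\bar z_c,\bar z_c)+\sum_{k\in c}\gamma_k\ell_k(\bar y_k)$$

never increases. So $Q(\bar z_c(T),\bar z_c(T))\le Q(z^0,z^0)<0$. For large $T$ this contradicts $|\bar z(T)|\le C\theta^T|z^0|$. ∎

## Appendix D: Proof of Theorem 3

For a fixed list of types, the good matrices form an open set. To check this, let potential saddles converge to a nonsingular, strongly connected $A$. Normalize their weights to sum to one and pass to a limit $\gamma$. Then $\gamma_kA_{kj}=\gamma_jA_{jk}^T$. If $\gamma_k>0$ and $A_{kj}\ne0$, this forces $\gamma_j>0$, so all weights are positive. The limiting symmetric matrix is not positive definite. Thus $A$ is a potential saddle.

There are countably many lists of types. So there are compact families $\mathcal A_1\subset\mathcal A_2\subset\cdots$ that exhaust all good matrices. Let $w_i$ be a word given by Theorem 1 for $\mathcal A_i$.

Say that a good NE has *level at most $i$* if its components lie in $\mathcal A_i$ and both $\kappa$ and the dimension of $e$ are at most $i$. Every good NE has finite level.

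At level at most $i$, the linearization of one pass through $w_i$ has dimension and norm bounded in terms of $i$. As in Appendix C, its spectral radius is at most $\max(\frac12,1-\tau)$. Such matrices form a compact set, so a common power of all of them has norm at most $\frac14$. Replace $w_i$ by that many repetitions.

By Lemma 1 there are now $\delta_i>0$ and $\Lambda_i\ge1$, depending only on $i$ and $\tau$, such that:

> (∗) At level at most $i$, a pass through $w_i$ started with $|e|\le\delta_i$ at least halves the error. During the pass the error stays below $\Lambda_i$ times its initial value, and every nonzero step is feasible and raises the mover's payoff.

Choose $m_i$ with

$$2^{-m_i}\le\min\left\{\frac{\delta_{i+1}}{\delta_i},\ \frac1{2\Lambda_{i+1}}\right\}.$$

The schedule consists of $m_1$ copies of $w_1$, then $m_2$ copies of $w_2$, and so on.

Take an NE of level at most $i_0$, and let $a_i$ be the error when the copies of $w_i$ begin. Only finitely many instructions precede stage $i_0$. By Lemma 1, for small $|e(0)|$ their nonzero steps raise payoffs, they enlarge the error by a bounded factor, and they leave $a_{i_0}\le\delta_{i_0}$.

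By induction, $a_i\le\delta_i$ and $a_{i+1}\le a_i/(2\Lambda_{i+1})$ for all $i\ge i_0$. The error throughout stage $i+1$ is then at most $a_i/2$. This proves the local claims.

In an unconstrained quadratic game the updates are linear in $e$, and the payoff changes are homogeneous of degree two. The claims extend to all starting points by scaling. ∎

## Appendix E: Proof of Theorem 4

We use the Chow–Rashevskii theorem [21, Ch. 5]. If a family of smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral arcs of those fields, run in either direction.

*Part (a).* Let $\mathcal M$ be the product of the relative interiors of the simplices. On seven subcarriers with $\alpha_{12}^s\alpha_{21}^s\ne1$, put

$$t^s=\frac{\alpha_{12}^s(\rho_2^s)^2}{\alpha_{21}^s(\rho_1^s)^2}.$$

The map $(p_1^s,p_2^s)\mapsto(\rho_1^s,\rho_2^s)$ is an invertible affine map, so $t^s$ has nonzero differential. The powers on any three subcarriers vary independently in $\mathcal M$. Equality of three of the $t^s$ therefore defines a closed submanifold of codimension two.

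Let $\Sigma$ be the union of these submanifolds and of the sets $\{r_k=0\}$. In $\mathcal M$, the condition $r_k=0$ says that $\rho_k^s$ is constant in $s$, which has codimension $N_F-1$. Thus $\mathcal M\setminus\Sigma$ is open, dense and connected.

Let $\vartheta_k=\sum_sdp_k^s/\rho_k^s$. An *indifference field* of user $k$ moves only $p_k$ and is annihilated by $\vartheta_k$. At each point of $\mathcal M\setminus\Sigma$, its possible values form a subspace of codimension two in $\mathbb R^{N_F}$.

Suppose a covector at such a point annihilates all indifference fields and their brackets. It has the form $\sum_m\lambda_m\vartheta_m$. For indifference fields $X,Y$ of users $k\ne j$, we have $\vartheta_m([X,Y])=-d\vartheta_m(X,Y)$. Computing $d\vartheta_m$ gives

$$\sum_s\left(\frac{\lambda_k\alpha_{kj}^s}{(\rho_k^s)^2}-\frac{\lambda_j\alpha_{jk}^s}{(\rho_j^s)^2}\right)X^sY^s=0.\tag{11}$$

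A bilinear form that vanishes on a product of two subspaces of codimension two has rank at most four. So at most four coefficients in (11) are nonzero.

Take $(k,j)=(1,2)$. Unless $\lambda_1=\lambda_2=0$, three of the seven $t^s$ coincide, which is excluded. Next take $(1,j)$ for any other $j$. If $\lambda_j\ne0$, all $N_F$ coefficients are nonzero, which is impossible. The covector is therefore zero, and any two points of $\mathcal M\setminus\Sigma$ are joined by indifference arcs.

On an arc of user $k$, replace the field $X$ by $X+\epsilon r_k$. Strict concavity gives $\vartheta_k(r_k)>0$, uniformly near the compact arc. So sufficiently short Euler steps along this Lipschitz field are ascent moves. Taking first $\epsilon$ and then the step length small, we follow the arcs as closely as we wish.

It remains to enter $\mathcal M\setminus\Sigma$. A user with $r_k\ne0$ has arbitrarily short ascent moves: go slightly toward $W_k$, and perturb the endpoint into the interior. Let all users do so in turn. The possible outcomes contain a nonempty open subset of $\mathcal M$, which meets $\mathcal M\setminus\Sigma$. This proves (a).

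*Part (b).* Among the profiles reachable from the given one, choose one where the set $\mathcal D=\{k:r_k\ne0\}$ has the largest size. If $\mathcal D$ is empty, this profile is an NE.

If $\mathcal D=\{k\}$, let user $k$ enter the interior and then repeatedly add $\frac\tau2r_k$. Its residual stays nonzero and tends to zero. By maximality the other residuals stay zero, so the limit is an NE.

If $|\mathcal D|\ge2$, freeze the other users and absorb their signals into the noise. By part (a), the reachable profiles are dense in this subgame. So are those among them with $r_k\ne0$ for all $k\in\mathcal D$, since that condition is open and dense. At these profiles the frozen users have zero residual, by maximality. By continuity they have zero residual at every profile of the subgame. The subgame has an NE by Brouwer's theorem. It is an NE of the whole game, and it can be approached. ∎

## Appendix F: Proof of Theorem 5

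Use the words $w_i$ of Appendix D. Regular NEs are isolated, so each channel state has finitely many. Take $i$ at least as large as all their levels. Write $\delta=\delta_i$, and let $\ell$ be the length of $w_i$.

We first show that, for each constant channel in $\mathcal H$,

$$\mathbb E\sum_{n\ge0}D(n)\le C_1,\tag{12}$$

uniformly in the initial profile and the initial position within the word.

*Near the equilibria.* Every step has length at most $\tau|r_k|$, and $r_k$ is Lipschitz and vanishes at NEs. So within one period $D$ grows by at most a constant factor $C_0$, which does not depend on $\pi$.

Suppose $D\le\delta$ at the start of a period. With probability at least $1-2K\ell\pi$, all users follow the word throughout the period, and then (∗) halves $D$. Take $\pi$ so small that $2K\ell\pi C_0\le\frac14$. The expected value of $D$ at the next period start is then at most $\frac34D$.

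Begin an *attempt* at a period start with $D\le\delta/2$, and end it at the first later period start with $D>\delta$, if there is one. By the maximal inequality for nonnegative supermartingales, an attempt ends with probability at most $\frac12$. The expected sum of $D$ during an attempt is at most

$$\ell C_0\,\frac\delta2\sum_{j\ge0}\left(\tfrac34\right)^j=2\ell C_0\delta.$$

*Away from the equilibria.* By Theorem 4(b), from each profile finitely many ascent moves lead into $\{D<\delta/2\}$. Ascent moves are defined by open conditions, and the density of a random proposal is bounded below on its support. So from a whole neighborhood of that profile, the users follow a nearby path into $\{D<\delta/2\}$ with probability bounded below. With a further positive probability they all idle until the next period starts.

By compactness there are $n_0$ and $c_0>0$ such that, from any profile and any position in the word, an attempt begins within $n_0$ slots with probability at least $c_0$. The expected wait is at most $n_0/c_0$. The expected number of attempts is at most two, and $D$ is bounded. This proves (12).

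By (12), $\sum_nD(n)<\infty$ almost surely. The step lengths are then summable, so $p(n)$ converges, and its limit is an NE.

*Markov channel.* Condition on the channel path. During each sojourn the algorithm evolves as it would for a constant channel, so the sojourn contributes at most $C_1$ to the expected sum of $D(n)$. The expected number of sojourns meeting the first $T$ slots is at most $1+T/\overline N$. Hence $\mathrm{EAE}\le C_1/\overline N$. Multiplying by the diameter of the strategy space bounds the MSE. ∎
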